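# THE PRICE OF OMITTING THE BETTER KNOWN ARM IN A TWO-STAGE BANDIT

Claude

*Autonomous unpublished manuscript*

Key Words: Two-armed bandit; Two-stage decision; Single-arm trial; Sharp inequality

## ABSTRACT

Two treatments with dichotomous outcomes have independent priors $Beta(\alpha,\beta)$ and $Beta(c\alpha,c\beta)$, where $c\ge1$. Yue (1999) showed that an optimal two-stage trial omits the second, better known treatment from its first stage when $c$ is large enough for the given number of patients. We ask how much is lost if this treatment is omitted regardless. We prove that giving every first-stage patient the first treatment keeps at least the fraction $\sqrt{c/(c+1)}$ of the gain from experimentation. This holds for all $\alpha$ and $\beta$, every first-stage allocation, and every trial length, known or unknown. The constant is best possible for each $c$.

## 1. INTRODUCTION

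Consider a clinical trial of a new treatment and a familiar one, with successes and failures as responses. In a first stage, preassigned numbers of patients receive each treatment. All later patients receive the treatment which then looks better, and the aim is to maximize the expected number of successes. In practice the familiar treatment is often left out of the first stage, and the new one is judged against past experience. This paper determines the largest possible relative cost of that practice when the two prior means agree.

Canner (1970), Berry and Pearson (1985) and Witmer (1986) studied Bayesian designs in stages for Bernoulli responses. Cheng, Su and Berry (2003) approximated the optimal sample sizes for long trials, and Stallard et al. (2017) extended the approximations to exponential families. Gittins and Wang (1992) and Yu (2011) proved that, at a fixed prior mean, an arm becomes less attractive as its prior weight grows.

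Our model is that of Yue (1999), who proved two facts about the better known arm. It is omitted if $c$ exceeds a bound depending on the prior and the trial length, and it is the worse choice if only one arm may be sampled. Neither fact limits the loss from omitting it when the optimal design uses both arms.

For normal responses and priors the question is easy. By the utility formula of Feit and Berman (2019, Section 4), the squared values of the two samples add when the prior means agree, and the constant $\sqrt{c/(c+1)}$ follows. For Bernoulli responses the additivity fails, and so does the inequality it would give (see Section 2). We show that the same constant is nevertheless correct, with no error term, however short the trial or skewed the prior. We know of no earlier bound of this kind for Bernoulli responses.

The proof starts from classical identities of de Moivre type; see Diaconis and Zabell (1991). Its main step, Lemma 3.4, bounds the mean absolute difference of two beta-binomial variables through their distribution given a tie.

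## 2. ASSUMPTIONS

The success probabilities $\theta_1\sim Beta(\alpha,\beta)$ and $\theta_2\sim Beta(c\alpha,c\beta)$ are independent, with $\alpha,\beta>0$ and $c\ge1$. Put
$$m=\alpha+\beta,\qquad M=cm,\qquad \mu=\alpha/m,\qquad \nu=1-\mu .$$
The design $(k,l)$ gives arm 1 to $k$ first-stage patients and arm 2 to $l$. If $S_k$ and $T_l$ are the numbers of successes, the posterior means are
$$X_k=\mu+\frac{S_k-k\mu}{m+k},\qquad Y_l=\mu+\frac{T_l-l\mu}{M+l}.$$
Define
$$G(k,l)=E\max\{X_k,Y_l\}-\mu=E(X_k-Y_l)^+ .$$
We write $G_c$ when $c$ varies. Note that $G(k,0)$ does not depend on $c$.

With $N\ge2$ patients, the utility of $(k,l)$ is $N\mu+(N-k-l)G(k,l)$. The first term is available without any experiment, and we call the second the *gain*. The best gains with and without arm 2 in the first stage are
$$V=\max_{k+l\le N}(N-k-l)G(k,l),\qquad V_1=\max_{K\le N}(N-K)G(K,0).$$

Since posterior means are martingales, $G$ is nondecreasing in each argument. Since also $G(k,l)=E(Y_l-X_k)^+$, we have $G_1(k,l)=G_1(l,k)$, and $G$ is unchanged when $\alpha$ and $\beta$ are exchanged. **We therefore assume $\mu\le1/2$ throughout.**

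In the normal model, $G(k,l)^2$ is proportional to $\frac{k}{m(m+k)}+\frac{l}{M(M+l)}$, so that $G(K,K)\le\sqrt{1+1/c}\,G(K,0)$. Here that inequality is false. For $\alpha=\beta=3$ and $c=1$,
$$G(2,2)/G(2,0)=1+P(S_2=1)=10/7>\sqrt2 .$$

## 3. KNOWN TRIAL LENGTH

We begin with long trials, which identify the constant. If $f$ is the $Beta(x\mu,x\nu)$ density, differentiation shows that
$$\int_y^1(u-\mu)f(u)\,du=\frac{y(1-y)f(y)}{x}. \tag{1}$$
Hence $E(\theta_1-\mu)^+=g(m)$, where
$$g(x)=\frac{\mu^{x\mu}\nu^{x\nu}}{x\,B(x\mu,x\nu)}.$$
Define $\Delta$, $z$ and $d$ by
$$\frac{g(x)^2}{g(x+m)^2}=\Big(1+\frac mx\Big)e^{-\Delta(x)},\qquad z(x)=\frac1x-\frac1{x+m},\qquad d=\frac16\Big(\frac1{\mu\nu}-1\Big).$$

**Lemma 3.1** *On $(0,\infty)$, $\Delta$ is decreasing and $0<\Delta(x)\le d\,z(x)$.*

**Proof:** Binet's formula (Whittaker and Watson, 1927, §12.32) states that
$$\frac{\Gamma'(x)}{\Gamma(x)}=\log x-\frac1{2x}-2\int_0^\infty\frac{u\,du}{(u^2+x^2)(e^{2\pi u}-1)}.$$
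With $\kappa_a(u)=a/(e^{2\pi au}-1)$, it gives
$$\big(\log(xg(x)^2)\big)'=4\int_0^\infty\frac{u\,[\kappa_\mu(u)+\kappa_\nu(u)-\kappa_1(u)]}{u^2+x^2}\,du .$$
Now $\kappa_a(u)$ decreases in $a$, and $\int_0^\infty u\kappa_a(u)\,du=1/(24a)$. So the right side is positive, decreasing in $x$, and at most $d/x^2$. Its integral over $[x,x+m]$ is $\Delta(x)$. □

**Theorem 3.2** *Given $\alpha,\beta$ and $c$,*
$$\lim_{N\to\infty}\frac{V_1}{V}=\frac{g(M+m)}{g(M)}=\sqrt{\frac c{c+1}}\;e^{\Delta(M)/2}.$$
*This limit tends to $\sqrt{c/(c+1)}$ as $m\to\infty$ with $\mu$ and $c$ fixed.*

**Proof:** Let $G_\infty=E(\theta_1-\theta_2)^+$. By martingale convergence, $G(k,k)\uparrow G_\infty$ and $G(k,0)\uparrow g(m)$. Thus $V/N\to G_\infty$ and $V_1/N\to g(m)$. Since the means agree,
$$G_\infty=E[\theta_1-\mu;\ \theta_1>\theta_2]+E[\theta_2-\mu;\ \theta_2>\theta_1].$$
Applying (1) to both terms,
$$G_\infty=\Big(\frac1m+\frac1M\Big)\frac{B(\alpha+c\alpha,\beta+c\beta)}{B(\alpha,\beta)B(c\alpha,c\beta)}=\frac{g(m)g(M)}{g(M+m)}. \tag{2}$$
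This gives the limit. The last assertion follows from $0<\Delta(M)\le d/M$. □

To show that no prior and no $N$ give a smaller ratio, it suffices to prove
$$G(k,l)\le\sqrt{1+1/c}\;G(k+l,0)\qquad\text{for all }k,l\ge0. \tag{3}$$
The next three lemmas treat designs with enough patients on both arms. Three more treat small or unbalanced designs.

Fix $k\ge1$, and write
$$n=m+k,\qquad P(s)=P(S_k=s),\qquad x_s=\frac{\alpha+s}{n},\qquad H(s)=E[S_k-k\mu;\ S_k\ge s].$$
Then $G(k,0)=\max_sH(s)/n$. The de Moivre identity for this distribution is
$$H(s)=\frac{s(\beta+k-s)}{m}P(s),\qquad H(s+1)=\frac{(k-s)(\alpha+s)}{m}P(s)\qquad(0\le s\le k). \tag{4}$$
Indeed, the ratio $P(s+1)/P(s)$ shows that the two formulas are consistent. Their difference is $(s-k\mu)P(s)$, and the second vanishes at $s=k$.

Part (ii) below is a beta-binomial counterpart of known lower bounds for the binomial mean absolute deviation, such as that of Berend and Kontorovich (2013).

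**Lemma 3.3** *For $k\ge1$ and $0\le s\le k$,*

*(i) $P(s)\,x_s(1-x_s)\le (m/k)\,G(k,0)$, and*

*(ii) $G(k,0)^2\ge g(m)^2\,\dfrac{k}{m+k}\,e^{-\Delta(k)}$.*

**Proof:** By (4),
$$\frac{kn^2}{m}\,x_s(1-x_s)P(s)=(\alpha+s)H(s)+(\beta+k-s)H(s+1)\le n^2G(k,0),$$
which is (i). For (ii), extend $H$ to real $s\in(0,k+1)$ by
$$H(s)=\frac{k!}{mB(\alpha,\beta)\Gamma(n)}\cdot\frac{\Gamma(\alpha+s)}{\Gamma(s)}\cdot\frac{\Gamma(\beta+k+1-s)}{\Gamma(k+1-s)} .$$
This function is log-concave because $(\log\Gamma)''$ is decreasing, and $H(k\mu)=H(k\mu+1)$. Therefore
$$nG(k,0)\ge H(\lceil k\mu\rceil)\ge H(k\mu)=\frac{k\,g(k)g(m)}{g(n)}.$$
Squaring gives (ii). □

**Lemma 3.4** *Let $r=mM/(m+M)$ and $\varepsilon_j=E(S_j-T_j)^+/j$. For every $j\ge1$,*
$$\varepsilon_j^2\le G_\infty^2\Big(1+\frac{2r}{j}\Big)e^{z(j)/4}.$$

**Proof:** Fix $i\ge2$. We bound $\varepsilon_{i-1}/\varepsilon_i$ using the tie probabilities $R(s)=P(S_i=s)P(T_i=s)$. Put
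$$W(s)=(i-s)\mu+s\nu+\frac{s(i-s)}r,\qquad J=\sum_{s=0}^iR(s)\,s(i-s).$$
Let $H$ be as above with $k=i$, and let $\tilde H$ be the corresponding function for $T_i$. By (4),
$$i\varepsilon_i=E[S_i-i\mu;\ S_i>T_i]+E[T_i-i\mu;\ T_i\ge S_i]=\sum_sR(s)W(s). \tag{5}$$
Also by (4),
$$H(s)\tilde H(s)-H(s+1)\tilde H(s+1)=R(s)W(s)(s-i\mu).$$
The left side telescopes, so $\sum_sR(s)W(s)(s-i\mu)=0$.

The function $W$ is positive and concave on $[0,i]$. Hence $\rho(s)=(2s-i)/W(s)$ is increasing, since
$$W(s)^2\rho'(s)=2[W(s)+(i/2-s)W'(s)]\ge2W(i/2)>0 .$$
It follows that
$$\sum_sR(s)(s-i\mu)(2s-i)=\sum_sR(s)W(s)(s-i\mu)[\rho(s)-\rho(i\mu)]\ge0 .$$
But $(s-i\mu)(2s-i)=i[(i-s)\mu+s\nu]-2s(i-s)$, so (5) yields
$$i\varepsilon_i\ge\Big(\frac2i+\frac1r\Big)J. \tag{6}$$

Now delete the last observation on each arm. Given $(S_i,T_i)$, the deleted outcomes are independent Bernoulli variables with means $S_i/i$ and $T_i/i$. The difference of the counts moves by at most one, so a nonzero difference cannot cross zero. On $\{S_i\ne T_i\}$, the conditional mean of $(S_{i-1}-T_{i-1})^+$ is thus $\frac{i-1}{i}(S_i-T_i)^+$. On $\{S_i=T_i=s\}$ it is $s(i-s)/i^2$. Consequently
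$$\varepsilon_{i-1}-\varepsilon_i=\frac{J}{i^2(i-1)},$$
and by (6),
$$\frac{\varepsilon_{i-1}}{\varepsilon_i}\le1+u,\qquad\text{where } u=\frac r{(i-1)(i+2r)} .$$

Write $(1+u)^2=(1+2u)\big(1+\frac{u^2}{1+2u}\big)$. The first factor is
$$1+2u=\frac{1+2r/(i-1)}{1+2r/i}.$$
For the second, put $p=i(i-1)$ and $a=2i-1$. Since $r<m$,
$$\frac{u^2}{1+2u}=\frac{r^2}{p(i+2r)(i-1+2r)}\le\frac{m^2}{p(p+2am+4m^2)}\le\frac{m(a+m)}{4p(p+am+m^2)}=\frac{z(i-1)-z(i)}4 .$$
The last inequality reduces to $ap+(2a^2-3p)m+2am^2\ge0$, which holds because $a^2>4p$. Thus
$$\frac{\varepsilon_{i-1}^2}{\varepsilon_i^2}\le\frac{1+2r/(i-1)}{1+2r/i}\;e^{(z(i-1)-z(i))/4}.$$
Multiply over $i>j$, and note that $\varepsilon_i\to G_\infty$ by the law of large numbers. □

**Lemma 3.5** *Let $k,l\ge1$, $i=\min\{k,l\}$, $j=\max\{k,l\}$ and $K=k+l$. Then (3) holds if $K\ge M$, or if $i\ge d+j/(4j-1)$.*

**Proof:** Let $A=G(K,0)$ and $t=(m+j)/(M+j)\in(0,1]$. The identity
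$$X_j-Y_j=(1-t)(X_j-\mu)+t\,\frac{S_j-T_j}{m+j}$$
gives
$$G(k,l)\le G(j,j)\le(1-t)A+t\,\frac{j\varepsilon_j}{m+j}. \tag{7}$$
By (2), $G_\infty^2=g(m)^2(1+1/c)e^{-\Delta(M)}$. Moreover,
$$\Big(1+\frac1c\Big)(j+2r)=(m+j)\Big(1+\frac1{ct}\Big),\qquad \frac j{m+j}=\frac K{m+K}\exp\Big(-\int_j^Kz(x)\,dx\Big).$$
Lemmas 3.4 and 3.3(ii) therefore give
$$\Big(\frac{j\varepsilon_j}{m+j}\Big)^2\le\Big(1+\frac1{ct}\Big)A^2e^{L},\qquad L=\frac{z(j)}4+\Delta(K)-\Delta(M)-\int_j^Kz(x)\,dx .$$

Let $\eta=j/(4j-1)\le1/3$. Since $x^2z(x)$ is increasing,
$$\int_j^{j+\eta}z(x)\,dx\ge z(j)\frac{j\eta}{j+\eta}=\frac{z(j)}4 .$$
Since $z$ is decreasing, it follows that $L\le\Delta(K)-\Delta(M)-(i-\eta)z(K)$. By Lemma 3.1, either hypothesis implies $L\le0$. Then (7) and the concavity of the square root give
$$\frac{G(k,l)}{A}\le1-t+t\sqrt{1+\frac1{ct}}\le\sqrt{1+\frac1c}.\qquad□$$

**Lemma 3.6** *Let $j,l\ge1$.*

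*(i) If $j\mu\le3/4$, then $G(j,j)\le\big(1+\frac3{8c}\big)G(j,0)$.*

*(ii) If $4l\le K\le M$, then $G(K,l)\le\big(1+\frac2{5c}\big)G(K,0)$.*

**Proof:** Let $D(x)=E(x-Y_l)^+-(x-\mu)^+$. This equals $E(x-Y_l)^+$ for $x\le\mu$, and $E(Y_l-x)^+$ for $x\ge\mu$. For any $k\ge1$,
$$G(k,l)-G(k,0)=\sum_{s=0}^kP(s)D(x_s). \tag{8}$$

(i) Take $k=l=j$. Then $x_0\le Y_j\le x_j$, so the terms $s=0$ and $s=j$ vanish. This settles $j=1$. For $1\le s\le j-1$ we have $s>j\mu$, so $x_s\ge\mu+(s-j\mu)/(M+j)$ and
$$D(x_s)\le \frac{E(T_j-s)^+}{M+j}.$$
Since $\nu\ge1-1/j$, we also have $s(\beta+j-s)\ge\beta+j-1\ge(1-1/j)(m+j)$. By (4), $P(s)\le mj\,G(j,0)/(j-1)$. Finally,
$$\sum_{s\ge1}E(T_j-s)^+=E\binom{T_j}2=\binom j2\frac{\mu(M\mu+1)}{M+1}.$$
Substituting in (8),
$$\frac{G(j,j)}{G(j,0)}-1\le\frac m{M+1}\cdot\frac{j\mu}2\cdot\frac{Mj\mu+j}{M+j}\le\frac3{8c}.$$

(ii) Take $k=K$, and let $F(x)=D(x)/(x(1-x))$. The two formulas for $D$ show that $F$ is nondecreasing on $(0,\mu]$ and nonincreasing on $[\mu,1)$. The points $x_s$ have spacing $1/(m+K)$, so (8) and Lemma 3.3(i) give
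$$\frac{G(K,l)}{G(K,0)}-1\le\frac mK\sum_sF(x_s)\le\frac mK\Big[F(\mu)+(m+K)\int_0^1F(x)\,dx\Big]. \tag{9}$$
Since $E(T_l-l\mu)^+\le l\mu\nu$, we have $F(\mu)\le l/(M+l)$.

Let $\phi(x)=x\log x+(1-x)\log(1-x)$, so that $\phi''(x)=1/(x(1-x))$. Taylor's formula gives $\int_0^1F=E\phi(Y_l)-\phi(\mu)$. Given $Y_{i-1}=y$, we have $Y_i=y+h(Z-y)$, where $h=1/(M+i)$ and $Z$ is Bernoulli with mean $y$. Every $x$ between $y$ and $Y_i$ satisfies $x(1-x)\ge(1-h)y(1-y)$. Hence
$$E\phi(Y_i)-E\phi(Y_{i-1})\le\frac{h^2}{2(1-h)}=\frac1{2(M+i)(M+i-1)} .$$
Summing over $i\le l$ gives $\int_0^1F\le l/(2M(M+l))$. As $m\le M$ and $4l\le K\le M$, the right side of (9) is at most
$$\frac l{2cK}\Big(3+\frac{K-3l}{M+l}\Big)\le\frac l{2cK}\Big(3+\frac{K-3l}{K+l}\Big)=\frac{2l}{c(K+l)}\le\frac2{5c}.\qquad□$$

The next lemma is a quantitative form of monotonicity in $c$. Its likelihood ratio argument is that of Yue (1999, Lemma 3.8) and Yu (2011, Theorem 2).

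**Lemma 3.7** *If $1\le c_0\le c$ and $t=(c_0m+l)/(cm+l)$, then*
$$G_c(k,l)\le(1-t)\,G(k,0)+t\,G_{c_0}(k,l).$$

**Proof:** Let $Q$ and $Q_0$ be the probability functions of $T_l$ under $c$ and $c_0$. They have the same mean. The ratio $Q/Q_0$ is log-concave, since its successive quotients
$$\frac{c\alpha+s}{c_0\alpha+s}\cdot\frac{c_0\beta+l-s-1}{c\beta+l-s-1}$$
are nonincreasing in $s$. Thus $\{Q\ge Q_0\}$ is an interval. After subtracting a suitable affine function, any convex $f$ is nonpositive on this interval and nonnegative outside it. Therefore $\sum fQ\le\sum fQ_0$.

Apply this to $f(s)=E\big(X_k-\mu-\frac{s-l\mu}{c_0m+l}\big)^+$, for which $\sum fQ_0=G_{c_0}(k,l)$, and use
$$X_k-Y_l=(1-t)(X_k-\mu)+t\Big(X_k-\mu-\frac{T_l-l\mu}{c_0m+l}\Big).\qquad□$$

**Lemma 3.8** *If $k\ge1$, $k\mu\le1/4$ and $K\ge4k$, then*
$$G(K,0)\ge\sqrt{1+\min\{1,m/K\}}\;G(k,0).$$

**Proof:** When $j\mu\le1$, only $S_j=0$ gives $X_j<\mu$, so
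$$G(j,0)=\frac{j\mu}{m+j}\prod_{i=0}^{j-1}\Big(1-\frac\alpha{m+i}\Big).$$
Let $x=m/k$. Since $k\alpha\le m/4$,
$$\frac{G(K,0)}{G(k,0)}\ge\frac{G(3k,0)}{G(k,0)}\ge\frac{3(m+k)}{m+3k}\Big(1-\frac{k\alpha}{m+k}\Big)\Big(1-\frac{k\alpha}{m+2k}\Big)\ge1+y,$$
where
$$y=\frac{x(11x+28)}{16(x+2)(x+3)} .$$
The inequality $y\ge3/7$ is equivalent to $(x-4)(29x+72)\ge0$. So if $x\ge4$, then $(1+y)^2>2$. If $x\le4$, then $11x+28\ge12(x+2)$, and
$$(1+y)^2\ge\Big(\frac{7x+12}{4x+12}\Big)^2=1+\frac x4+\frac{x(36+9x-4x^2)}{(4x+12)^2}\ge1+\frac x4\ge1+\frac mK.\qquad□$$

**Theorem 3.9** *For all $\alpha,\beta>0$, $c\ge1$ and $k,l\ge0$,*
$$G(k+l,0)\ge\sqrt{\frac c{c+1}}\;G(k,l).$$

**Proof:** We prove (3). The case $l=0$ is trivial. If $k=0$, Lemma 3.7 gives $G_c(0,l)\le G_1(0,l)=G(l,0)$. Otherwise define $i,j,K$ as in Lemma 3.5. By concavity,
$$\sqrt{1+1/c}\ge1+(\sqrt2-1)/c,$$
which exceeds both factors in Lemma 3.6.

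*Case 1: $K\ge M$.* Apply Lemma 3.5.

*Case 2: $j\mu\le3/4$.* Apply Lemma 3.6(i), with $G(k,l)\le G(j,j)$ and $G(j,0)\le G(K,0)$.

In the remaining cases $K<M$ and $j\mu>3/4$. In particular $j\ge2$.

*Case 3: $i\mu\ge1/4$.* Then $\mu\nu\ge(4i-1)/(16i^2)$, so
$$i-d\ge\frac i3-\frac1{6(4i-1)}\ge\frac5{18}.$$
For $j\ge3$ this exceeds $3/11\ge j/(4j-1)$. For $j=2$ we have $\mu>3/8$, so $d<49/90$ and $i-d>2/7$. In both situations Lemma 3.5 applies.

*Case 4: $i\mu<1/4$ and $i=l$.* Then $j>3i$, so $K>4l$. Apply Lemma 3.6(ii), with $G(k,l)\le G(K,l)$.

We have now proved (3) whenever $l\le k$. By symmetry, it holds for all $k,l$ when $c=1$.

*Case 5: $i\mu<1/4$ and $i=k$.* Then $K>4k$. Let $c_0=\max\{1,K/m\}\le c$. Inequality (3) holds at $c_0$, because either $c_0=1$ or Case 1 applies there. Since $l\le c_0m$, the number $t$ in Lemma 3.7 satisfies
$$t\le\frac{2c_0}{c+c_0}\le\sqrt{c_0/c}.$$
Lemmas 3.7 and 3.8 and the Cauchy–Schwarz inequality give
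$$\frac{G_c(k,l)}{G(K,0)}\le\frac{1-t}{\sqrt{1+1/c_0}}+t\sqrt{1+1/c_0}=\frac{1+t/c_0}{\sqrt{1+1/c_0}}\le\frac{1+1/\sqrt{cc_0}}{\sqrt{1+1/c_0}}\le\sqrt{1+1/c}.\qquad□$$

The designs $(k,l)$ and $(k+l,0)$ leave the same number of patients for the second stage. Theorems 3.2 and 3.9 therefore answer our question.

**Corollary 3.10** *For every $c\ge1$,*
$$\inf_{\alpha,\beta>0,\ N\ge2}\ \frac{V_1}{V}=\sqrt{\frac c{c+1}} .$$
*The infimum is the same if the prior mean is held fixed.*

Thus omitting arm 2 keeps more than 70% of the optimal gain even when the arms are equally well known. It keeps more than 95% when $c\ge10$, and more than 99% when $c\ge50$.

Since $Var(\theta_1)/Var(\theta_2)=(M+1)/(m+1)\le c$, we can also state the bound in terms of prior variances.

**Corollary 3.11** *For all $\alpha,\beta,c$ and $N$,*
$$\frac{V_1}{V}\ge\sqrt{\frac{Var(\theta_1)}{Var(\theta_1)+Var(\theta_2)}} .$$

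## 4. UNKNOWN TRIAL LENGTH

Now let $N$ be random and independent of the parameters and responses, with $EN<\infty$ and $P(N\ge2)>0$. The trial may end during the first stage. In any preassigned order, each first-stage patient succeeds with probability $\mu$. The utility of $(k,l)$ is therefore
$$\mu\,EN+E(N-k-l)^+\,G(k,l).$$
Define $V$ and $V_1$ by maximizing the second term over all designs and over designs with $l=0$, respectively.

**Theorem 4.1** *For every such distribution of $N$, $V_1\ge\sqrt{c/(c+1)}\;V$. For each $c$ the constant is best possible, even among geometric distributions.*

**Proof:** Multiply the inequality of Theorem 3.9 by $E(N-k-l)^+$ and maximize. If $N$ is geometric with mean $1/p$, then $E(N-K)^+=(1-p)^K/p$. Hence $pV\to G_\infty$ and $pV_1\to g(m)$ as $p\to0$, and $V_1/V$ has the limit found in Theorem 3.2. □

The prior weights may also be uncertain.

**Corollary 4.2** *Let $\mu$ be fixed, and let $m>0$ and $c\ge1$ be unobserved random variables, independent of each other and of $N$. Suppose the model of Section 2 holds given $(m,c)$. Then, for every two-stage strategy with first stage $(k,l)$, the gain is at most $E\sqrt{1+1/c}$ times the gain of the following strategy: use arm 1 on the first $K=k+l$ patients, and retain it exactly when $S_K>K\mu$.*

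**Proof:** Given $(m,c)$, the first strategy gains at most $E(N-K)^+G(k,l)$. The second gains exactly $E(N-K)^+G(K,0)$, which does not depend on $c$. Apply (3) and take expectations. □

## 5. DISCUSSIONS

Whether it is exactly optimal to omit the better known arm depends on the prior and the trial length. Our results show that near optimality can be decided from $c$ alone. Omission keeps a fraction $\gamma<1$ of the optimal gain for all $\alpha,\beta$ and all trial lengths if and only if $c\ge\gamma^2/(1-\gamma^2)$. The guarantee concerns expected successes under the stated priors, and it does not protect against a wrong prior mean for arm 2.

For general priors, a large variance ratio gives no such guarantee. Let $\theta_1$ equal $0$ or $1$ with probability $\epsilon/2$ each, and $1/2$ otherwise. Let $\theta_2=1/2\pm\delta$ with equal probabilities, where $\delta^2=\epsilon/(4\lambda)$. The means agree and the variance ratio is $\lambda$. Yet $V_1\le N\epsilon/4$ and $\lim V/N\ge\delta/2$, so $\lim V_1/V\le\sqrt{\lambda\epsilon}$, which can be arbitrarily small. Thus Corollary 3.11 depends on the form of the priors.

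We have not determined the worst trial length for each individual prior. In particular, we do not know whether $V_1/V$ is always at least its limit $g(M+m)/g(M)$.
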